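# On Nearly Conservative Stable Standards of Behavior and the Nash Bargaining Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali and Liu (2026b) show that the Perfect Coalitional Equilibrium (PCE) paths form the largest nondiscriminating stable standard of behavior when deviators expect the worst continuation. We let deviators put weight $\varepsilon$ on the best continuation, and prove a lower bound on each player's worst payoff in any nondiscriminating stable standard. Under two regularity conditions on the stage game, and for small $\varepsilon$ and $1-\delta$, the bound is attained by every such standard whose payoff ranges exceed a fixed multiple of $1-\delta$. These wide standards exist with two players, and with more players after a slight change of the weights. As $\delta\to1$ and $\varepsilon\to0$, they recover the PCE payoffs if and only if $\varepsilon/(1-\delta)\to0$. If $\varepsilon/(1-\delta)\to\infty$, and there are two players or the frontier is smooth, their payoffs converge to the Nash bargaining solution.

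## 1 Overview

Greenberg (1989) describes a norm in a discounted repeated game by a *standard of behavior*, which lists the acceptable paths after each history. A *Conservative Stable Standard of Behavior* (CSSB) contains exactly the paths that nobody wants to leave when deviators expect the worst acceptable continuation. It is *nondiscriminating* if it lists the same paths after every history. For the version of the model in which coalitions may deviate, Ali and Liu (2026b) relate this concept to the PCE of Ali and Liu (2026a).

**Theorem 1** (Ali and Liu 2026b, Theorem 2 and Proposition 3). *The set $PCEP$ of PCE paths is compact. If it is nonempty, it is a nondiscriminating CSSB and contains every other one.*

Nonemptiness is implicit in their statement, since the empty standard is never stable.

This note asks how far conservatism can be relaxed in Theorem 1. Following Hurwicz (1951), let a deviating player $i$ put weight $\varepsilon_i$ on her best acceptable continuation and $1-\varepsilon_i$ on her worst. We call a nondiscriminating standard that is stable under this criterion *$\varepsilon$-stable*. We do not study discriminating standards.

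Stage games have $n\ge2$ players, compact metric action sets and continuous payoffs. We normalize each player's payoffs so that her pure minmax is $0$ and her payoffs span an interval of length at most $1$. For a standard $Y$, let $U(Y)$ be its set of payoff vectors, and let $m_i$ and $M_i$ be player $i$'s lowest and highest payoffs in it. Optimism and the discount factor $\delta$ enter through
$$\beta_i:=\frac{\delta\varepsilon_i}{1-\delta+\delta\varepsilon_i}.$$
Our lower bound holds in every stage game.

**Theorem 2.** *For every $\varepsilon\in[0,1]^n$, every $\varepsilon$-stable standard $Y$ is contained in $PCEP$ and satisfies*
$$m_i\ge\beta_iM_i\quad\text{for all }i.\tag{1}$$
*Along any sequence of such standards with $\delta\to1$ and $\varepsilon_i/(1-\delta)\to\infty$ for all $i$, the diameter of $U(Y)$ vanishes and every limit payoff is weakly Pareto efficient.*

Our main result shows that (1) is tight and identifies what replaces $PCEP$. Let $V$ be the convex hull of the stage payoffs, and let $S:=V\cap\mathbb R^n_+$. We use two conditions, which hold in the Prisoner's Dilemma and the Battle of the Sexes.

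- **(A1)** $S$ contains a strictly positive vector and is *comprehensive*: if $0\le w\le v\in S$, then $w\in S$.
- **(A2)** For each $i$ there is a profile $z^i$ at which the other players minmax $i$ and $u_i(z^i)<0$. That is, a minmaxed player has a reply that is not a best reply.

For $q\in S$, let
$$S(q):=\{v\in S:v\ge q\},\qquad b_i(q):=\max\{v_i:v\in S(q)\}.$$
Call $q$ a *$\beta$-point* if $q_i=\beta_ib_i(q)$ for all $i$. With two players, these are the equations for the responders' payoffs in Rubinstein's (1982) bargaining game with discount factors $\beta_1,\beta_2$. The *Nash solution with weights $\theta$* maximizes $\prod_iv_i^{\theta_i}$ over $S$. Call $S$ *smooth* if it has a unique supporting hyperplane at each strictly positive boundary point.

**Theorem 3.** *Assume (A1) and (A2). There are constants $L,\eta>0$, depending only on the stage game, with the following properties. Call a standard **wide** if $M_i-m_i\ge L(1-\delta)$ for all $i$. Let $1-\delta\le\eta$ and $\varepsilon\in(0,\eta]^n$.*

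*(a) Every wide $\varepsilon$-stable standard satisfies (1) with equality.*

*(b) If $n=2$, a wide $\varepsilon$-stable standard exists. For any $n$, a wide $\varepsilon'$-stable standard exists for some $\varepsilon'$ with*
$$1\le\varepsilon_i'/\varepsilon_i\le1+(1-\delta+\max_j\varepsilon_j)/\eta\quad\text{for all }i.$$

*(c) Take any sequence of wide $\varepsilon$-stable standards with $\delta\to1$ and $\varepsilon\to0$.*

- *(i) $U(Y)$ converges to $S$, which is the limit of $U(PCEP)$, if and only if $\varepsilon_i/(1-\delta)\to0$ for all $i$. The "only if" part does not require width.*
- *(ii) If $\beta\to\beta^*\in[0,1)^n$, every subsequential limit of $U(Y)$ equals $S(q)$ for some $\beta^*$-point $q$.*
- *(iii) Suppose $\varepsilon_i/(1-\delta)\to\infty$ and $\varepsilon_i/\sum_j\varepsilon_j\to\theta_i>0$ for all $i$. If $n=2$ or $S$ is smooth, $U(Y)$ converges to the Nash solution with weights $\theta$.*

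In these games, then, even an approximate version of Theorem 1 tolerates only optimism of order $o(1-\delta)$. Under the conditions of (iii), vanishing optimism replaces the folk theorem by a single payoff vector, and relative optimism acts as bargaining power.

The reason is as follows. A deviator can secure her minmax today and values the future at $p_i=m_i+\varepsilon_i(M_i-m_i)$. Her worst acceptable payoff is therefore at least $\delta p_i$, and external stability pushes it down to exactly this level. Hence $\varepsilon_i(M_i-m_i)=(1-\delta)p_i$. The same balance holds in alternating-offer bargaining between the gain from proposing and the cost of delay.

We also give two examples in which all $\varepsilon$-stable standards can be found, with no width restriction or change of weights. In the *Battle of the Sexes*, the coordinated profiles $A$ and $B$ pay $(1,0)$ and $(0,1)$, and the other two profiles pay $(-1,-1)$. (Here we do not rescale the payoff range.) For the second example, let $S\subseteq[0,1]^n$ be any compact convex set satisfying (A1). In the *proposal game on $S$*, each player proposes a point of $S$, and the payoff vector is the coordinatewise minimum of the proposals.

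**Theorem 4.** *(a) In the Battle of the Sexes with $\delta\ge0.95$ and $\varepsilon\in(0,0.05]^2$, there is exactly one $\varepsilon$-stable standard. For $j\ne i$ it satisfies*
$$m_i=\frac{\delta\varepsilon_i}{1-\delta+\delta(\varepsilon_1+\varepsilon_2)},\qquad M_i=1-m_j.$$

*(b) In the proposal game on $S$, fix $\varepsilon\in(0,1]^n$ and put $c_i:=\varepsilon_ib_i(0)$. For every $\delta\in(0,1)$, an $\varepsilon$-stable standard exists if and only if $c\in S$. Suppose that some point of $S$ exceeds $c$ in every coordinate, and that $n=2$ or $S$ is smooth. Then, as $\delta\to1$, the payoffs of all $\varepsilon$-stable standards converge to the maximizer of $\prod_i(v_i-c_i)^{\varepsilon_i}$ over $S(c)$.*

In (a), with $\delta=0.99$ and $\varepsilon_1=\varepsilon_2=0.05$, each player's stable payoffs lie in $[0.45,0.55]$, whereas her PCE payoffs range from $0$ to $1$. In (b), with two equally optimistic players, the limit moves from the Nash solution to that of Kalai and Smorodinsky (1975) as optimism rises from near zero to the largest level at which a stable standard exists.

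Section 4.5 shows that width cannot be dropped from Theorem 3, nor smoothness from Theorem 4(b). We do not know whether the change of weights in Theorem 3(b) is needed when $n\ge3$.

Two earlier papers are especially close. Tadelis (1996) shows that fully optimistic stable standards select Pareto optimal paths in a class of repeated extensive form games. Kultti and Vartiainen (2007) study von Neumann–Morgenstern stable sets in a static utility set under a discounted dominance relation. They prove existence and, for smooth frontiers, convergence to the Nash solution.

The facts about $\beta$-points that we use are variants of the latter results and of those in Binmore, Rubinstein, and Wolinsky (1986), Thomson and Lensberg (1989), and Britz, Herings, and Predtetchinski (2010). What is new here is that these equations arise in Greenberg's situation, which has no bargaining protocol. Abreu and Pearce (2007) and Miller and Watson (2013) obtain Nash bargaining in repeated games by different means, using contracts and reputation or explicit negotiation with transfers.

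Sections 2 and 3 set out the model. Section 4 states four intermediate results and derives Theorems 2–4 from them. Section 5 proves the intermediate results.

## 2 Coalitional Repeated Game Situation

Let $N=\{1,\dots,n\}$, let $Z=\prod_iZ_i$ be the set of action profiles, and let $u:Z\to\mathbb R^n$ be the stage payoff. Write $h:=1-\delta$. The set of paths $X=Z^\infty$ is compact in the product topology, and the payoff
$$U(x):=h\sum_{\tau\ge1}\delta^{\tau-1}u(x_\tau)\in V$$
is continuous. The tail of $x$ from period $\tau$ is $x^\tau:=(x_\tau,x_{\tau+1},\dots)$. We write $\mathbf 1$ for the vector of ones and $e_i$ for the unit vectors. Distances are in the maximum norm, and sets are compared in the Hausdorff distance.

A *position* $G$ is a finite history of action profiles. Player $i$'s payoff $u_i(G)(x)$ is her discounted payoff from $G$ followed by $x$. When $x$ is proposed at $G$, a nonempty coalition $C$ may choose any period $\tau$ and any $\zeta_C\in\prod_{i\in C}Z_i$, and *induce* the position
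$$H=\big(G,x_1,\dots,x_{\tau-1},(\zeta_C,x_{\tau,-C})\big).$$
As in Ali and Liu (2026b), $\zeta_C$ may coincide with the prescribed actions. Our proofs use this convention. It is immaterial when every action has a payoff-equivalent duplicate.

A *plan* prescribes a profile after each history, where histories also record deviating coalitions. It is a *PCE* if, at every history, no coalition has a one-period deviation that makes all its members strictly better off under the plan's continuation.

## 3 Stable Standards with Optimism

We identify a nondiscriminating standard with a set $Y\subseteq X$.

**Definition 1.** A path $x$ is *$\varepsilon$-dominated* at $G$ relative to $Y$ if $Y\ne\varnothing$ and some coalition $C$ can induce a position $H$ such that
$$(1-\varepsilon_i)\inf_{y\in Y}u_i(H)(y)+\varepsilon_i\sup_{y\in Y}u_i(H)(y)>u_i(G)(x)\quad\text{for all }i\in C.$$
The standard $Y$ is *$\varepsilon$-stable* if, at every position, it equals the set of paths that are not $\varepsilon$-dominated.

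For $p\in\mathbb R^n$, say that player $i$ is *deterred* from the deviation $(\tau,C,\zeta_C)$ along $x$ if
$$U_i(x^\tau)\ge h\,u_i(\zeta_C,x_{\tau,-C})+\delta p_i.\tag{2}$$
Let $Y(p)$ be the set of paths along which every deviating coalition has a deterred member. It is an intersection of finite unions of closed sets, so it is compact. It also contains every tail of each of its paths.

Payoffs earned before the deviation cancel in Definition 1. Therefore $Y$ is $\varepsilon$-stable if and only if it is nonempty and
$$Y=Y(p),\qquad p_i=m_i+\varepsilon_i(M_i-m_i)\quad\text{for all }i.\tag{3}$$
Infima over closed standards are attained, so the $0$-stable standards are exactly the closed nondiscriminating CSSBs. By Theorem 1, $PCEP$ is the largest of them whenever it is nonempty.

We use three consequences of (2).

- **(F1)** If $x\in Y(p)$, then $U(x^\tau)\ge\delta p$ for $\tau\ge1$, and $U(x^\tau)\ge p$ for $\tau\ge2$. To see this, take $C=\{i\}$ and let $\zeta_i$ be, respectively, a best reply and the prescribed action.
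- **(F2)** If $p_i\ge0$ and $U_i(x^\tau)\ge p_i+h$, then $i$ is deterred from every deviation in period $\tau$, because $u_i\le1$.
- **(F3)** Call a profile *strong Nash* if no coalition can strictly raise all its members' stage payoffs. If $x_\tau$ is strong Nash and $U(x^{\tau+1})\ge p$, then every coalition deviating in period $\tau$ has a deterred member.

## 4 Proof of Theorems 2–4

### 4.1 Intermediate Results

The first result collects the facts we need about bargaining sets. Write $g_i(q):=b_i(q)-q_i$. Comprehensiveness gives $q+g_i(q)e_i\in S$.

**Proposition 1.** *Let $S\subseteq[0,1]^n$ be compact, convex and comprehensive, with $\rho\mathbf1\in S$ for some $\rho>0$.*

*(a) If $q\in S$, $\lambda>0$ and $g_i(q)\ge\lambda q_i$ for all $i$, then $q+\frac{\rho\lambda}{n+\lambda}\mathbf1\in S$.*

*(b) Let $\gamma>0$, let $q$ and $q+\gamma\mathbf1$ lie in $S$, and let $0\le s\le\gamma$. Then every point of $S(q)$ is within $s/\gamma$ of $S(q+s\mathbf1)$, and*
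$$b_i(q+s\mathbf1)-q_i\ge(1-s/\gamma)\,g_i(q).$$
*Moreover, $S(\cdot)$ and each $b_i$ are Lipschitz on $\{q\in S:q+\gamma\mathbf1\in S\}$.*

*(c) A $\beta$-point exists for every $\beta\in[0,1)^n$. This remains true for nonempty $S$ with no strictly positive point.*

*(d) Take a sequence of points $q\in S$ with $g_i(q)=\lambda_iq_i$, where $\lambda_i>0$, $\lambda_i\to0$ and $\lambda_i/\lambda_j\to\theta_j/\theta_i$ for positive weights $\theta$. If $n=2$ or $S$ is smooth, then $q$ converges to the Nash solution with weights $\theta$.*

The second result shows that $Y(p)$ delivers every feasible payoff that is not too close to $p$ in any coordinate and lies above it. Let $K:=(n+1)^2+1$.

**Proposition 2.** *In any stage game, let $h\le1/(n+1)$ and $p\ge0$. Every $v\in V$ with $v\ge p+Kh\mathbf1$ belongs to $U(Y(p))$.*

The third result finds the worst payoffs in $Y(p)$ exactly. An estimate with an error of order $h$ would not suffice, because the term $\varepsilon_i(M_i-m_i)$ in (3) is itself at most $h$.

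**Proposition 3.** *Assume (A1) and (A2). There is an integer $T\ge K+2$, depending only on the stage game, such that if*
$$h\le1/(2T),\qquad p\ge0,\qquad p+2Th\mathbf1\in S,\tag{4}$$
*then $Y(p)$ is nonempty and $\min_{x\in Y(p)}U_i(x)=\delta p_i$ for every $i$.*

The last result concerns two players. For $j\ne i$, let $R_j(p_j)$ be the compact set of paths along which $j$ is deterred from every deviation by the coalition $\{j\}$. Let $\phi_i(p_j)$ be the maximum of $U_i$ on $R_j(p_j)$, or $-\infty$ if this set is empty. The function $\phi_i$ is nonincreasing.

**Proposition 4.** *Assume $n=2$, (A1), (A2) and (4). Then $\max_{x\in Y(p)}U_i(x)=\phi_i(p_j)$.*

### 4.2 Using the Intermediate Results to Prove Theorem 2

Let $Y$ and $p$ satisfy (3), and fix $x\in Y$. Consider the plan that starts with $x$ and, after any deviation, selects a deterred member $i$ and restarts with a path in $Y$ that pays her $m_i$. This is the penal code of Ali and Liu (2026b). Since $m_i\le p_i$, the selected member never gains. The plan is therefore a PCE, and $x\in PCEP$.

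By (F1) and (3), $m_i\ge\delta p_i=\delta m_i+\delta\varepsilon_i(M_i-m_i)$. Thus
$$h\,m_i\ge\delta\varepsilon_i(M_i-m_i),\tag{5}$$
which rearranges to (1). Equality holds exactly when $m_i=\delta p_i$. Inequality (5) also shows that $p\ge m\ge0$.

By (1), $M_i-m_i\le(1-\beta_i)M_i\le1-\beta_i$, which vanishes along the stated sequence. Suppose that, along a subsequence, $U(Y)$ converges to a point $v$ and some $w\in V$ exceeds $v$ in every coordinate. Since $p\to v$, eventually $w\ge p+Kh\mathbf1$. Proposition 2 then gives $w\in U(Y)$, a contradiction. ∎

### 4.3 Using the Intermediate Results to Prove Theorem 3

Fix $\rho\in(0,1]$ with $\rho\mathbf1\in S$, write $\bar\varepsilon:=\max_i\varepsilon_i$, and set
$$L:=n(2T+1),\qquad\eta:=\frac{\rho}{2(n+1)L},\qquad\gamma:=\frac{\rho h}{h+n\bar\varepsilon},\qquad\xi:=\frac{Lh}{\gamma}=\frac{L(h+n\bar\varepsilon)}{\rho}.$$
When $h,\bar\varepsilon\le\eta$, we have $\xi\le1/2$ and $2Th\le\rho$.

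**A common estimate.** Suppose that
$$q\in S\quad\text{and}\quad q_i\le\beta_ib_i(q)\ \text{ for all }i.\tag{6}$$
Put $p:=q/\delta$, and let $m$ and $M$ refer to $Y(p)$.

By (6), $g_i(q)\ge\frac{h}{\delta\varepsilon_i}q_i\ge(h/\bar\varepsilon)q_i$. Proposition 1(a) gives $q+\gamma\mathbf1\in S$. Since $p\le q+2h\mathbf1$ and $(2T+2)h\le Lh\le\gamma$, condition (4) holds. Propositions 3 and 2 now give
$$m=q,\qquad S(q+Lh\mathbf1)\subseteq U(Y(p))\subseteq S(q).$$
By Proposition 1(b),
$$\operatorname{dist}\big(U(Y(p)),S(q)\big)\le\xi,\qquad(1-\xi)\,g_i(q)\le M_i-m_i\le g_i(q).\tag{7}$$
Because $g_i(q)\ge\gamma\ge2Lh$, the set $Y(p)$ is wide.

**Part (a).** Let $Y=Y(p)$ be wide and satisfy (3). From $m\ge\delta p$ and $p\le\mathbf1$ we get $p\le m+h\mathbf1$.

Choose payoff vectors in $U(Y)$ that attain $M_1,\dots,M_n$. Their average lies in $V$ and is at least
$$m+(L/n)h\mathbf1\ge p+2Th\mathbf1.$$
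So (4) holds by (A1), and Proposition 3 gives $m=\delta p$. This is equality in (1). Since $M_i\le b_i(m)$, the point $q=m$ also satisfies (6), so (7) applies to $Y$.

**Part (b), any $n$.** Let $q$ be a $\beta$-point. It satisfies (6), so for $p=q/\delta$ the set $Y(p)$ is wide and $m=q$. Define
$$\varepsilon_i':=\frac{p_i-m_i}{M_i-m_i}=\frac{hq_i/\delta}{M_i-m_i}=\frac{\varepsilon_i\,g_i(q)}{M_i-m_i}.$$
Then (3) holds with weights $\varepsilon'$. By (7),
$$1\le\varepsilon_i'/\varepsilon_i\le1+2\xi\le1+(h+\bar\varepsilon)/\eta.$$

**Part (b), $n=2$.** For $t\in[0,1]$ define
$$F_i(t):=\beta_i\max\{0,\phi_i(t/\delta)\}.$$
Both maps are nonincreasing from $[0,1]$ to itself. Hence $F_1\circ F_2$ is nondecreasing, and it has a fixed point $q_1$ by Tarski's theorem. Let $q_2:=F_2(q_1)$ and $f_i:=q_i/\beta_i=\max\{0,\phi_i(q_j/\delta)\}$.

We claim that $(f_1,q_2)$ and $(q_1,f_2)$ lie in $S$. If $f_1>0$, a path attaining $\phi_1(q_2/\delta)$ pays $f_1$ to player 1. As in (F1), it pays at least $q_2$ to player 2, so $(f_1,q_2)\in S$ by (A1). Likewise, $f_2>0$ implies $(q_1,f_2)\in S$. If $f_1=0$, then $(f_1,q_2)=(0,q_2)$ is either the origin or lies below $(q_1,f_2)\in S$. The case $f_2=0$ is symmetric.

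The claim implies (6). So, for $p=q/\delta$, condition (4) holds, $Y(p)$ is wide and $m=q$. Proposition 4 gives $M_i=\phi_i(p_j)=f_i$. Finally, $q_i=\beta_if_i$ rearranges to $q_i/\delta=q_i+\varepsilon_i(f_i-q_i)$, which is (3).

**Part (c).** Along the sequence $\xi\to0$, and (7) holds with $q=m$.

For (ii), the ratio $\bar\varepsilon/h$ is bounded, so $\gamma$ is bounded away from zero. Pass to a subsequence along which $m\to q$. By (7) and Proposition 1(b), $U(Y)\to S(q)$ and $M_i\to b_i(q)$. Taking limits in $m_i=\beta_iM_i$ shows that $q$ is a $\beta^*$-point.

For (i), note that $p=0$ satisfies (4). By Proposition 3, $Y(0)$ is $0$-stable, so it lies in $PCEP$. Then $PCEP$ is itself $0$-stable, and Proposition 2 and (5) give
$$S(Kh\mathbf1)\subseteq U(PCEP)\subseteq S.$$
Hence $U(PCEP)\to S$ by Proposition 1(b).

If $\varepsilon_i/h\to0$ for all $i$, then (ii) with $\beta^*=0$ gives $U(Y)\to S$. Conversely, suppose $U(Y)\to S$ for some $\varepsilon$-stable standards, wide or not. Then $m_i\to0$ and $M_i\to b_i(0)>0$. So (1) forces $\beta_i\to0$, which means $\varepsilon_i/h\to0$.

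For (iii), part (a) gives $M_i-m_i=\frac{h}{\delta\varepsilon_i}m_i$. By (7), $g_i(m)=\lambda_im_i$ with
$$\frac{h}{\delta\varepsilon_i}\le\lambda_i\le\frac{h}{(1-\xi)\,\delta\varepsilon_i}.$$
Proposition 1(d) shows that $m$ converges to the Nash solution with weights $\theta$. Since $M-m\to0$, so does $U(Y)$. ∎

### 4.4 Using the Intermediate Results to Prove Theorem 4

**Part (a).** We use only (F1), (F3) and (5), which do not depend on the payoff range. Both $A$ and $B$ are strong Nash.

Let $p\ge0$ and $\Delta:=1-p_1-p_2$. Feasible payoffs sum to at most $1$. So if $Y(p)$ is nonempty, (F1) gives $U_i(x^\tau)\in[p_i,p_i+\Delta]$ for every $x\in Y(p)$ and $\tau\ge2$, and
$$m_i\ge\delta p_i,\qquad M_i\le h+\delta(p_i+\Delta).\tag{8}$$
By (F3), placing $A$ or $B$ in front of such a tail gives another path in $Y(p)$. Hence
$$m_i\le\delta U_i(x^\tau)\ \text{ for }\tau\ge2,\qquad M_i-m_i\ge h.\tag{9}$$

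*Step 1: every $\varepsilon$-stable standard has $\delta\Delta\ge h$.* Suppose instead that $\delta\Delta<h$. By (8), $M_i-m_i<2h$, so (3) gives $m_i\ge p_i-h/10$.

Fix $x\in Y(p)$. By (9), the numbers $\delta U_1(x^\tau)$ with $\tau\ge2$ lie in $[m_1,\delta-m_2]$. This interval has length at most
$$\Delta-h+h/5<h/19+h/5<0.3h.$$
The identity $h\,(u_1(x_\tau)-U_1(x^\tau))=\delta\,(U_1(x^\tau)-U_1(x^{\tau+1}))$ then gives
$$|u_1(x_\tau)-p_1|<0.3+\Delta<1/2\quad\text{for }\tau\ge2.$$
So the integer $u_1(x_\tau)$, which determines $u(x_\tau)$, is constant from period 2 onward. Thus $U(x^2)$ is a stage payoff vector and has a nonpositive coordinate. But (F1), (3), (5) and (9) give $U_i(x^2)\ge p_i\ge\varepsilon_ih>0$ for both players, a contradiction.

*Step 2: if $\delta\Delta\ge h$, both bounds in (8) are attained.* Let $I:=[p_1,1-p_2]$ and take $s\in I$. If $s\le\delta(1-p_2)$, play $B$ and continue with $s/\delta\in I$. Otherwise $s>\delta p_1+h$, so play $A$ and continue with $(s-h)/\delta\in I$.

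Iterating gives a path with payoff $(s,1-s)$, which lies in $Y(p)$ by (F3). Taking $s$ to be an endpoint of $I$ and placing $A$ or $B$ in front attains the bounds.

By the two steps, the $\varepsilon$-stable standards are the sets $Y(p)$ with $p\ge0$, $\delta\Delta\ge h$ and $hp_i=\varepsilon_i(h+\delta\Delta)$. Write $E:=\varepsilon_1+\varepsilon_2$. These linear equations have the unique solution
$$p_i=\frac{\varepsilon_i}{h+\delta E},\qquad\Delta=\frac{h(1-E)}{h+\delta E}.$$
It satisfies $\delta\Delta\ge h$ because $\delta(1-2E)\ge h$. Finally, $m_i=\delta p_i$ and $M_i=1-\delta p_j$.

**Part (b).** Here $V=S$ and each minmax is $0$. Let $p\ge0$. By (F1), $Y(p)$ is empty unless $p\in S$. If $p\in S$, every $x\in Y(p)$ satisfies
$$\delta p_i\le U_i(x)\le h\,b_i(0)+\delta\,b_i(p).\tag{10}$$

A unanimous proposal of a weakly efficient point is strong Nash. Indeed, an outsider's proposal caps the payoffs of any proper coalition, and the grand coalition cannot make everyone better off.

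For $p\in S$, let everyone propose $b_j(0)e_j$ in period 1 and $p+g_j(p)e_j$ afterward. Both points are weakly efficient, so this path lies in $Y(p)$ by (F3). It attains the upper bound in (10) for $j$ and the lower bound for every $i\ne j$. Thus (3) becomes
$$p\in S,\qquad p_i-c_i=\beta_i\big(b_i(p)-c_i\big)\quad\text{for all }i.\tag{11}$$

Since $b_i(p)\ge p_i$ and $\beta_i<1$, any solution has $p\ge c$, so $c\in S$. Conversely, if $c\in S$, then (11) says that $p-c$ is a $\beta$-point of the compact, convex and comprehensive set $S(c)-c$. One exists by Proposition 1(c).

For the limit, the set $S(c)-c$ contains a strictly positive vector by hypothesis, and it is smooth whenever $S$ is. Apply Proposition 1(d) to it with $\lambda_i=h/(\delta\varepsilon_i)$. This shows that $p$ converges to the stated maximizer. Since $b_i(p)-p_i=\lambda_i(p_i-c_i)\to0$, (10) shows that all payoffs in $Y(p)$ converge to it too. ∎

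### 4.5 The Role of Width and Smoothness

Modify the Battle of the Sexes so that the profile reached when player 2 deviates from $B$ pays $(-2,2)$. The minmax payoffs remain $0$, the set $S$ remains $\{v\ge0:v_1+v_2\le1\}$, and (A1) and (A2) hold. The profile $A$ is now the only pure Nash equilibrium, and it is strong.

For $p=(1,0)$, (F1) forces every path in $Y(p)$ to play $A$ from period 2 onward. The period 1 constraints then force $A$ in period 1 as well. So $\{(A,A,\dots)\}$ is $\varepsilon$-stable for all $\delta$ and $\varepsilon$, although $(1,0)$ is not a Nash solution for any positive weights. Theorem 3 therefore needs the width restriction.

Next, take the proposal game on
$$S=\{v\ge0:v_1+v_3\le1,\ v_2+v_3\le1\}$$
with a common weight $\varepsilon\in(0,1/2)$. System (11) has the solution $p=t\mathbf1$ with $t=(\varepsilon+\beta(1-\varepsilon))/(1+\beta)$, and $t\to1/2$ as $\delta\to1$. The maximizer in Theorem 4(b) instead has $v_3=(1+\varepsilon)/3$. Kinks cause the same failure in multilateral bargaining (Kultti and Vartiainen 2010).

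## 5 Proof of Intermediate Results

### 5.1 Proof of Proposition 1

**(a)** Averaging the points $q+g_i(q)e_i$ and using comprehensiveness gives $(1+\lambda/n)q\in S$. Now mix this point with $\rho\mathbf1$, putting weight $\lambda/(n+\lambda)$ on the latter.

**(b)** For $v\in S(q)$, let
$$v':=(1-s/\gamma)\,v+(s/\gamma)(q+\gamma\mathbf1).$$
Then $v'\in S(q+s\mathbf1)$, $\|v'-v\|\le s/\gamma$ and $v'_i-q_i\ge(1-s/\gamma)(v_i-q_i)$. This proves the first two claims.

If $\|q'-q\|=s\le\gamma$, then $S(q+s\mathbf1)\subseteq S(q')$. Exchanging the roles of $q$ and $q'$ gives $\operatorname{dist}(S(q),S(q'))\le s/\gamma$ on the stated set. For $s>\gamma$ this bound is trivial. The same bound follows for each $b_i$.

**(c)** Discard any coordinates that vanish throughout $S$, setting $q_i=0$ for them. By convexity, some point of $S$ is positive in all remaining coordinates. So we may assume $\rho\mathbf1\in S$.

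Choose $\lambda>0$ with $\beta_i(1+\lambda)\le1$ for all $i$, choose $\mu\in(0,\lambda/n)$, and let $D:=S/(1+\mu)$. Mixing with $\rho\mathbf1$ gives $q+\frac{\rho\mu}{1+\mu}\mathbf1\in S$ for every $q\in D$. By (b), each $b_i$ is continuous on $D$.

The gauge $\|v\|_D:=\inf\{t>0:v\in tD\}$ is finite, monotone and sublinear on $\mathbb R^n_+$, so it is continuous there. Hence $r(v):=v/\max\{1,\|v\|_D\}$ maps $\mathbb R^n_+$ continuously into $D$. By Brouwer's theorem, there is $q\in D$ with
$$q=r\big((\beta_ib_i(q))_{i\in N}\big).$$
Then $q_i\le\beta_ib_i(q)$, so $g_i(q)\ge\lambda q_i$. As in (a), $(1+\lambda/n)q\in S$, and therefore $\|q\|_D<1$. Thus $r$ did not rescale its argument, and $q$ is a $\beta$-point.

**(d)** Let $\lambda:=\min_j\lambda_j$. By (a), $\lambda_iq_i\ge\rho\lambda/(n+\lambda)$, so each $q_i$ is bounded away from zero. Pass to a subsequence along which $q\to v$. The boundary points $y^i:=q+\lambda_iq_ie_i$ also converge to $v$. It suffices to show that $v$ is the Nash solution with weights $\theta$.

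Suppose $n=2$. Let $w^*$ maximize over $S$ the strictly concave function
$$f(w):=\sum_i\frac{\log w_i}{\log(1+\lambda_i)}.$$
Note that $f(y^1)=f(y^2)=f(q)+1$. If $w_1^*<q_1$, the open segment from $w^*$ to $y^1$ contains a point $w\in S$ with $w_1=q_1$. By strict concavity, $f(w)>f(y^1)=f(y^2)$. So $w_2>y^2_2=b_2(q)$, which is impossible.

By symmetry $w^*\ge q$. Hence $0\le w_i^*-q_i\le g_i(q)\to0$, so $w^*\to v$. The normalized weights in $f$ converge to those of $\theta$, and the Nash solution is continuous in its weights because it is unique. This proves the claim for $n=2$.

Suppose $S$ is smooth. Let $\nu^i$ be a unit outward normal at $y^i$. Each $\nu^i$ converges to the unique unit outward normal $\nu$ at $v$, and $\nu\ge0$ by comprehensiveness. The inequality $\nu^i\cdot(y^j-y^i)\le0$ reads
$$\nu^i_j\lambda_jq_j\le\nu^i_i\lambda_iq_i.$$
Dividing by $\lambda_i$ and taking limits gives $\nu_jv_j/\theta_j\le\nu_iv_i/\theta_i$ for all $i$ and $j$. So these numbers are equal, and they are positive because $\nu\ne0$. Thus $\nu$ is a positive multiple of the gradient of $\sum_i\theta_i\log v_i$ at $v$, and $v$ maximizes this concave function over $S$. ∎

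### 5.2 Proof of Proposition 2

We use a quantitative form of the averaging argument of Sorin (1986) and Fudenberg and Maskin (1991). By Carathéodory's theorem, $v=\sum_{a=1}^k\alpha_au(z_a)$ for profiles $z_1,\dots,z_k$ and a probability vector $\alpha$, where $k\le n+1$.

Set $\alpha^1:=\alpha$. In period $t$, call an index $a$ *eligible* if $\alpha^t_a\ge h$. One exists because $h\le1/k$. Choose an eligible $a$ that maximizes $\alpha_a^t-\alpha_a$, play $x_t:=z_a$, and set
$$\alpha^{t+1}:=(\alpha^t-he_a)/\delta.$$
This is again a probability vector. The bounded vectors $v^t:=\sum_a\alpha^t_au(z_a)$ satisfy $v^t=hu(x_t)+\delta v^{t+1}$. Hence $v^t=U(x^t)$, and in particular $U(x)=v$.

The differences $\alpha_a^t-\alpha_a$ sum to zero, and they are below $h$ at ineligible indices. So the chosen index has difference at least $-(k-1)h$. Its weight falls by at most $h$, and no other weight falls. By induction, $\alpha^t_a-\alpha_a\ge-kh$ for all $a$ and $t$.

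The negative differences therefore total at most $k^2h$ in absolute value, and so do the positive ones. Since each payoff range is at most $1$, we get $\|v^t-v\|\le k^2h$. Hence $U(x^t)\ge p+h\mathbf1$ for all $t$, and $x\in Y(p)$ by (F2). ∎

### 5.3 Proof of Proposition 3

By (F1), it suffices to construct a path in $Y(p)$ that pays player $i$ exactly $\delta p_i$. We use a stick-and-carrot path in the spirit of Abreu (1986). Let
$$\kappa:=\min_i\big(-u_i(z^i)\big)\in(0,1],\qquad T:=\lceil(K+2)/\kappa\rceil.$$
Fix $i$, and define
$$r_0:=\delta p_i,\qquad r_{t+1}:=\big(r_t-h\,u_i(z^i)\big)/\delta.$$
Since $r_0\ge0$, each step raises $r_t$ by at least $\kappa h$. Since $p_i\le1$, it follows that $r_T\ge p_i+Kh$. On the other hand, $r_0-u_i(z^i)\le1$ and $\delta^T\ge1-Th\ge1/2$, so
$$r_T-r_0=(\delta^{-T}-1)\big(r_0-u_i(z^i)\big)\le2Th.$$

Let $w_i:=r_T$, and let $w_j:=p_j+2Th$ for $j\ne i$. Then
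$$p+Kh\mathbf1\le w\le p+2Th\mathbf1,$$
so $w\in S$ by (4) and (A1). Proposition 2 provides $y\in Y(p)$ with $U(y)=w$. Let $x$ play $z^i$ for $T$ periods and then follow $y$. Then $U_i(x^{t+1})=r_t$ for $0\le t\le T$, and in particular $U_i(x)=\delta p_i$.

It remains to check the periods $\tau\le T$. Each $j\ne i$ has $U_j(x^\tau)\ge w_j-Th\ge p_j+h$. By (F2), every coalition other than $\{i\}$ has a deterred member. Player $i$ is being minmaxed, so a deviation on her own is worth at most $\delta p_i=r_0\le r_{\tau-1}$. Hence $x\in Y(p)$. ∎

### 5.4 Proof of Proposition 4

Take $i=1$. By Proposition 2, some $y\in Y(p)$ has payoff $w:=p+2Th\mathbf1$. Let $x$ maximize $U_1$ on $R_2(p_2)$. Since $Y(p)\subseteq R_2(p_2)$, it suffices to find a path in $Y(p)$ with the same payoff as $x$.

For every $\tau$,
$$U_2(x^\tau)\le w_2\quad\Longrightarrow\quad U_1(x^\tau)\ge w_1.\tag{12}$$
Otherwise, replace the tail $x^\tau$ by $y$. This weakly raises player 2's earlier continuation payoffs and leaves her earlier deviation payoffs unchanged. The new path therefore lies in $R_2(p_2)$ and pays player 1 strictly more, a contradiction.

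Let $\tau^*$ be the first period with $U_2(x^{\tau^*})\ge p_2+Kh$, or $\infty$ if there is none. For $\tau<\tau^*$, (12) gives $U_1(x^\tau)\ge p_1+h$. By (F2), player 1 is then deterred from every deviation by $\{1\}$ or $\{1,2\}$. Player 2 is deterred from deviating alone because $x\in R_2(p_2)$. So if $\tau^*=\infty$, then $x\in Y(p)$.

Suppose $\tau^*$ is finite. We claim that $U_1(x^{\tau^*})\ge w_1$. If $\tau^*=1$, this follows from the optimality of $x$. If $\tau^*>1$, note that consecutive continuation payoffs differ by at most $h$. Hence $U_2(x^{\tau^*})\le p_2+(K+1)h\le w_2$, and (12) applies.

Thus $U(x^{\tau^*})\ge p+Kh\mathbf1$. By Proposition 2, we may replace $x^{\tau^*}$ with a path in $Y(p)$ that has the same payoff vector. No earlier continuation payoff changes, so the resulting path lies in $Y(p)$ and has payoff $U(x)$. ∎

## References

Abreu, Dilip. 1986. "Extremal Equilibria of Oligopolistic Supergames." *Journal of Economic Theory* 39:191–225.

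Abreu, Dilip and David Pearce. 2007. "Bargaining, Reputation, and Equilibrium Selection in Repeated Games with Contracts." *Econometrica* 75:653–710.

Ali, S. Nageeb and Ce Liu. 2026a. "Coalitions in Repeated Games." arXiv:1906.00280.

Ali, S. Nageeb and Ce Liu. 2026b. "On Conservative Stable Standard of Behavior and Perfect Coalitional Equilibrium." arXiv:2604.09460.

Binmore, Ken, Ariel Rubinstein, and Asher Wolinsky. 1986. "The Nash Bargaining Solution in Economic Modelling." *RAND Journal of Economics* 17:176–188.

Britz, Volker, P. Jean-Jacques Herings, and Arkadi Predtetchinski. 2010. "Non-cooperative Support for the Asymmetric Nash Bargaining Solution." *Journal of Economic Theory* 145:1951–1967.

Fudenberg, Drew and Eric Maskin. 1991. "On the Dispensability of Public Randomization in Discounted Repeated Games." *Journal of Economic Theory* 53:428–438.

Greenberg, Joseph. 1989. "An Application of the Theory of Social Situations to Repeated Games." *Journal of Economic Theory* 49:278–293.

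Hurwicz, Leonid. 1951. "Optimality Criteria for Decision Making under Ignorance." Cowles Commission Discussion Paper, Statistics No. 370.

Kalai, Ehud and Meir Smorodinsky. 1975. "Other Solutions to Nash's Bargaining Problem." *Econometrica* 43:513–518.

Kultti, Klaus and Hannu Vartiainen. 2007. "Von Neumann–Morgenstern Stable Sets, Discounting, and Nash Bargaining." *Journal of Economic Theory* 137:721–728.

Kultti, Klaus and Hannu Vartiainen. 2010. "Multilateral Non-cooperative Bargaining in a General Utility Space." *International Journal of Game Theory* 39:677–689.

Miller, David A. and Joel Watson. 2013. "A Theory of Disagreement in Repeated Games with Bargaining." *Econometrica* 81:2303–2350.

Rubinstein, Ariel. 1982. "Perfect Equilibrium in a Bargaining Model." *Econometrica* 50:97–109.

Sorin, Sylvain. 1986. "On Repeated Games with Complete Information." *Mathematics of Operations Research* 11:147–160.

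Tadelis, Steven. 1996. "Pareto Optimality and Optimistic Stability in Repeated Extensive Form Games." *Journal of Economic Theory* 69:470–489.

Thomson, William and Terje Lensberg. 1989. *Axiomatic Theory of Bargaining with a Variable Number of Agents.* Cambridge University Press.
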